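# What Exact Consensus Must Reveal About Its Topology: A Cut Condition and Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which topologies of a consensus network can be hidden from an observer who knows the privacy mechanism and the initial state. The mechanism may be nonlinear, randomized, time-varying and centrally designed, and it may use a discrete secret key. We treat strongly connected digraphs under full observation, and bidirectional networks in which any nonempty set of nodes is observed. In both settings, a family of topologies can be made perfectly indistinguishable under exact consensus if and only if its members have the same consensus weights and a common *gateway* for every cut. Under full observation, a gateway of a node set is an outside node that hears the set. For countable families and independent initial states with bounded densities, every exact mechanism reveals the consensus weights and a gateway of every cut with probability one. We give designs that reveal nothing else. Under full observation, the optimal design is a finite-time linear feedback with nonnegative weights and no new links. For approximate consensus, we bound the attainable privacy in terms of the error and the key size, and show that the bound has the right order when only the listeners of one node are uncertain.

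## I. Introduction

In a consensus network, each node broadcasts its state and updates it from the broadcasts that it hears. An outsider who records these broadcasts can often work out who hears whom. This pattern can be more sensitive than the states themselves.

### A. Motivations

Li, He, Hendrickx and Dimarogonas [1] protect the topology by adding a static feedback to the consensus matrix. Their feedback preserves the consensus value and the nonnegativity of the weights, and it makes identification from data either ambiguous or biased. Their guarantees concern an observer who does not know how the feedback was designed. They leave the informed observer open.

Against an informed observer, a biased estimate need not give protection, because the bias may be removable. Different topologies must produce the same data, or at least overlapping distributions of data. Yet consensus requires information to cross every cut of the graph, and the observer watches it cross. We therefore ask how much of the topology is disclosed by reaching consensus at all, whatever the mechanism.

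### B. Related Works

Identifiability and discernibility of linear time-invariant networks are well understood [2], [3]. Gill and Li [4] describe all linear time-invariant systems that produce the same outputs as a given one. These works compare fixed linear dynamics. The preservation methods in [1], [5], [6] each analyze a particular class of feedback or noise. Nozari, Tallapragada and Cortés [7] prove that exact average consensus is incompatible with differential privacy of the initial states. Their obstruction comes from the dependence of the limit on the secret. It does not apply here, since the average does not depend on the graph. Topology-hiding computation [8], [9] protects a graph from corrupted participants who see their own links, which is a different adversary from ours.

The work closest to our impossibility results is cryptogenography [10], in which players publish a secret while hiding who held it. Jakobsen [11] bounds the published information by the increase in suspicion against the players. This is a counterpart of our bound for a single source under full observation.

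Several of our tools are borrowed. The converse extends the cut-and-paste argument of communication complexity [12], and it groups nodes as in the factorization of causal models with hidden variables [13]. The linear design uses Edmonds' cycle contraction [14]. The design for partial observation uses Chaum's zero-sum pads [15], and a related parity construction appears in [16].

### C. Contributions

- **A necessary and sufficient condition.** For digraphs under full observation and bidirectional networks under any observed set, we characterize the families that an exact mechanism can hide perfectly (Theorem 5). When the condition fails, every exact mechanism lets the observer rule out, without error, one of some list of at most $n$ members. Here $n$ is the number of nodes.
- **Optimal designs.** On a countable family, every exact mechanism discloses a gateway map (Theorem 2). In the two settings above, we construct designs that disclose only this map and the consensus weights (Theorems 3 and 4). Every exact mechanism is then at least as informative as one of these designs, for every prior and every inference goal (Theorem 6).
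- **A tradeoff between accuracy, key size and privacy.** With error $\eta$ and a key taking $L$ values, the laws of the observations overlap by at most the failure probability plus $O(L\eta^\gamma)$. The exponent $\gamma$ is the value of a linear program (Theorem 1). This order is attained when only the listeners of one node are uncertain (Theorem 7).

Throughout, the observer is computationally unbounded, sees exact values and knows the initial state. The impossibility results assume independent initial states with bounded densities and a key with countably many values.

Section II gives the model. Section III proves the impossibility results, and Section IV gives the designs and the characterization. Section V applies them to trees, differential privacy and random networks. Section VI concludes.

## II. Preliminaries and Problem Formulation

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *topology* is a matrix $W\in\mathbb R^{n\times n}$. For $i\ne j$, node $i$ *hears* node $j$ if $W_{ij}>0$. The set $\mathcal N_i^+$ consists of $i$ and the nodes that it hears. A network is *bidirectional* if hearing is symmetric.

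### A. Network System Model

**Assumption 1.** Every topology is row-stochastic and has a strongly connected graph.

Then $W$ has a unique positive vector $\pi=\pi(W)$ with $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. We call $\pi$ the *consensus weights*. As in [1], the nodes must agree on $\pi^\top x_0$.

Let $\mathcal W$ be a nonempty set of candidate topologies. At time $t$, node $i$ broadcasts a real vector $z_t^i$ whose first coordinate is its state $x_t^i$. The other coordinates are auxiliary messages, which are zero at time $0$. A *mechanism* assigns to each $W\in\mathcal W$ the law of a key $\omega$ on a countable set, together with Borel rules

$$
z_{t+1}^i=F_{i,t}^{W,\omega}\Big(\xi_i,\ (z_\tau^j)_{j\in\mathcal N_i^+,\ \tau\le t}\Big). \tag{1}
$$

The private seeds $\xi_i$ are uniform on $[0,1]$. The seeds, the key and $x_0$ are mutually independent.

Every node may thus know all of $W$, keep unlimited memory and share a secret key of any finite length. The model includes linear feedback, time-varying weights, auxiliary protocols and locally generated noise.

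**Assumption 2.** The entries of $x_0$ are independent and have densities bounded by $\rho$.

A network is *$(\eta,\beta)$-accurate* if there is a time $T$ such that $\Pr(|x_T^i-\pi^\top x_0|>\eta)\le\beta$ for every $i$. A mechanism is *exact* if $x_t\to(\pi(W)^\top x_0)\mathbf 1$ in probability for every $W\in\mathcal W$. Assumptions 1 and 2 hold throughout. The designs in Theorems 3 and 4 work for each fixed $x_0$ and do not need Assumption 2.

### B. Observer and Privacy Measures

The observer knows the mechanism and monitors a fixed nonempty set $\mathcal O\subseteq\mathcal V$. *Full observation* means $\mathcal O=\mathcal V$. The observer's view is

$$
Y=\big(x_0,\ (z_t^i)_{i\in\mathcal O,\ t\ge1}\big),
$$

and $P_W$ denotes its law. Including $x_0$ means that privacy may not rely on the secrecy of the initial state. Under full observation, $x_0$ is visible anyway.

A mechanism is *perfectly private* if $P_W$ is the same for all $W\in\mathcal W$. For weaker privacy, we use the *overlap*

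$$
\operatorname{ov}(P_1,\dots,P_m)=\int\min_k p_k\,d\nu ,
$$

where $p_k$ is the density of $P_k$ with respect to a common measure $\nu$. This is the mass of the largest measure lying below every $P_k$. It equals one exactly when the laws coincide. It equals zero exactly when the observer can almost surely name a candidate that is not the true one. For $m=2$, it is one minus the total variation distance.

### C. Problem of Interest

We address three questions.

1. Which sets $\mathcal W$ have an exact and perfectly private mechanism?
2. When there is none, what is the least that an exact mechanism can disclose?
3. How much privacy is gained by tolerating a consensus error or by sharing a key?

## III. Conditions for Topology Privacy

### A. Gateways

Join $i$ and $j$ by an undirected edge whenever $i$ hears $j$ and $j\notin\mathcal O$. The connected components of this graph are the *blocks* of $W$. An unobserved broadcast is heard only within the block of its sender.

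A *cut* is a nonempty set $S\subset\mathcal V$ with $\mathcal O\setminus S\neq\emptyset$. A block is *deaf to $S$* if it contains no node of $S$ and no node that hears a node of $S$. Let $\mathcal D(W,S)$ be the union of these blocks.

**Definition 1.** A node $v\in\mathcal O\setminus S$ is a *gateway* of the cut $S$ in $W$ if $v\notin\mathcal D(W,S)$. A *gateway map* $g$ assigns a node $g(S)\in\mathcal O\setminus S$ to every cut. The topology $W$ *admits* $g$ if $g(S)$ is a gateway of $S$ in $W$ for every cut $S$.

Under full observation the blocks are single nodes, so a gateway of $S$ is an outside node that hears some node of $S$. Two topologies can share a gateway even if they share no link leaving $S$. Every topology admits some gateway map, since the endpoint of a shortest directed path from $S$ to $\mathcal O\setminus S$ is a gateway.

### B. A Bound on the Overlap

Set $y_0=x_0$, and list the observed broadcasts as $y_1,y_2,\dots$, ordered by time and then by node. Let $v(r)$ be the sender of $y_r$. A function or kernel *ignores $S$* if it depends on neither the initial states nor the broadcasts of nodes in $S$.

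**Lemma 1.** Fix $W$ and a cut $S$, and let $\mathcal D=\mathcal D(W,S)$. Suppose that the nodes of $\mathcal D$ run (1) with one key and the other nodes run it with an independent key. Then the conditional laws $q_r(dy_r\mid y_0,\dots,y_{r-1})$ have versions such that $q_r$ ignores $S$ whenever $v(r)\in\mathcal D$.

The proof is in the Appendix. For topologies $W_1,\dots,W_m$ and a cut $S$, write $\mathcal D_k=\mathcal D(W_k,S)$ and define

$$
\gamma(S)=\max_{w}\ \min_{v\in\mathcal O\setminus S}\ \sum_{k:\ v\in\mathcal D_k}w_k , \tag{2}
$$

where $w$ ranges over probability vectors. If $S$ has a gateway common to all $W_k$, then $\gamma(S)=0$. Otherwise, the uniform vector gives $\gamma(S)\ge1/m$.

**Theorem 1.** Consider $m$ networks with topologies $W_1,\dots,W_m$, not necessarily distinct. Each has its own rules (1) and a key with at most $L$ values. Let $P_k$ be the law of the view in network $k$. If network $1$ is $(\eta,\beta)$-accurate, then for every cut $S$ and every $s\in S$,

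$$
\operatorname{ov}(P_1,\dots,P_m)\le\beta+L\left(\frac{2\rho\eta}{\pi_s(W_1)}\right)^{\gamma(S)}. \tag{3}
$$

*Proof.* Write $\pi=\pi(W_1)$, $\gamma=\gamma(S)$ and $\kappa=2\rho\eta/\pi_s$. We may assume $\kappa<1$. Let $T$ be the time at which network $1$ is accurate. Fix $v_0\in\mathcal O\setminus S$ and set

$$
E=\{|x_T^{v_0}-\pi^\top x_0|\le\eta\}.
$$

Let $\mu$ be the largest measure below every $P_k$. Since $\mu(E^c)\le P_1(E^c)\le\beta$, it suffices to prove $\mu(E)\le L\kappa^\gamma$. From now on, all measures are restricted to the view up to time $T$.

*Step 1: Split the key.* In network $k$, give the nodes of $\mathcal D_k$ a fresh key $\omega'$, uniform over the possible key values and independent of everything else. Call the resulting law $P_k^\circ$. Given $\omega$, $x_0$ and the seeds, the event $\omega'=\omega$ has probability at least $1/L$. On this event the run is unchanged. Hence

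$$
\mu\le P_k\le LP_k^\circ\qquad\text{for every }k. \tag{4}
$$

*Step 2: Form hybrid laws.* Let $q_r^k$ be the kernels that Lemma 1 gives for $P_k^\circ$. Put $\bar q_r=\frac1m\sum_kq_r^k$, and let $f_r^k$ be a jointly measurable density of $q_r^k$ with respect to $\bar q_r$. Let $\nu$ be the law generated by the law of $x_0$ and the kernels $\bar q_r$.

For a map $\sigma:\mathcal O\to\{1,\dots,m\}$, let $Q_\sigma$ be the probability law generated by the law of $x_0$ and the kernels $q_r^{\sigma(v(r))}$. The densities of $Q_\sigma$ and $P_k^\circ$ with respect to $\nu$ are

$$
\varphi_\sigma=\prod_r f_r^{\sigma(v(r))},\qquad p_k^\circ=\prod_r f_r^k .
$$

Call $\sigma$ *separating* if $v\in\mathcal D_{\sigma(v)}$ for every $v\in\mathcal O\setminus S$. For such a $\sigma$, every kernel used by a sender outside $S$ ignores $S$. So under $Q_\sigma$, the variable $x_0^s$ is independent of the vector formed by $x_T^{v_0}$ and the other initial states. Given this vector, $E$ confines $x_0^s$ to an interval of length $2\eta/\pi_s$. Therefore

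$$
Q_\sigma(E)\le\kappa\qquad\text{for every separating }\sigma. \tag{5}
$$

*Step 3: Mix the hybrids.* Let $w$ attain (2). For each $v\in\mathcal O$, divide $[0,1)$ into consecutive intervals of lengths $w_k$, placing first those $k$ with $v\in\mathcal D_k$. Draw one uniform $U\in[0,1)$, and let $\sigma(v)$ be the index of the interval of $v$ that contains $U$.

Each $\sigma(v)$ has law $w$, and $\sigma$ is separating whenever $U<\gamma$. Let $a_\sigma$ be the probability of $\sigma$. Comparing the exponents of each $f_r^k$ gives

$$
\prod_\sigma\varphi_\sigma^{a_\sigma}=\prod_k(p_k^\circ)^{w_k}\ge\min_kp_k^\circ ,
$$

where factors with exponent zero are omitted. By (4), Hölder's inequality and (5),

$$
\mu(E)\le L\int_E\prod_\sigma\varphi_\sigma^{a_\sigma}\,d\nu\le L\prod_\sigma Q_\sigma(E)^{a_\sigma}\le L\kappa^\gamma. \qquad\blacksquare
$$

The bound does not depend on $T$. Slow convergence and long noise schedules cannot improve it.

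### C. What Every Exact Mechanism Reveals

**Theorem 2.** Let $\mathcal W$ be countable. For every exact mechanism, there is a measurable decoder $Y\mapsto(\hat\pi,\hat g)$ such that, for every $W\in\mathcal W$, the following holds $P_W$-almost surely:

$$
\hat\pi=\pi(W)\qquad\text{and}\qquad W\text{ admits }\hat g .
$$

*Proof.* Let $\Theta$ be the countable set of pairs $\theta=(W,\omega)$ in which the key value $\omega$ has positive probability under $W$. Each $\theta$ defines a network with a constant key. It still converges in probability, because we have conditioned on an event of positive probability. Let $P_\theta$ be the law of its view, and let $p_\theta$ be the density with respect to a mixture $\nu$ that gives every $\theta$ positive weight.

Consider a finite list in $\Theta$ whose topologies have no common gateway for some cut. Apply Theorem 1 with $L=1$ and let $\eta,\beta\to0$. This shows that the overlap of the list is zero.

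Next consider two elements with different weights $\pi$ and $\pi'$. Almost surely $\pi^\top x_0\ne\pi'^\top x_0$. For $v\in\mathcal O$, the probability that $x_t^v$ is closer to $\pi^\top x_0$ than to $\pi'^\top x_0$ tends to one under the first law and to zero under the second. Their overlap is also zero.

There are countably many lists of these two kinds. Hence, outside one $\nu$-null set of views $y$, none of them is contained in

$$
\Theta(y)=\{\theta:p_\theta(y)>0\}.
$$

For such a view, all members of $\Theta(y)$ have the same weights, which we take as $\hat\pi$. They also have a common gateway for every cut $S$. Otherwise, for each $v\in\mathcal O\setminus S$ we could choose a member in which $v$ is not a gateway, and these members would form a list of the first kind.

Let $\hat g(S)$ be the smallest common gateway, and define the decoder arbitrarily on the remaining views. It is measurable because $\Theta$ is countable. Finally, $\theta\in\Theta(Y)$ holds $P_\theta$-almost surely, and $P_W$ is a mixture of the laws $P_{(W,\omega)}$. $\blacksquare$

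**Remark 1.** The key must be countable. With an infinite shared random string, the nodes could hold their states fixed, exchange all initial values under one-time pads, and jump to the consensus value at a fixed time. This would hide all topologies with a given $\pi$. Theorem 2 shows that no finite key can do so when gateways differ.

## IV. Optimal Preservation Design and Performance Tradeoff

We now show that nothing beyond $(\pi,g)$ has to be disclosed.

### A. Linear Feedback Under Full Observation

**Theorem 3.** Let $\mathcal O=\mathcal V$. Fix a gateway map $g$ and consensus weights $\pi$. There is a time $T<2n^2$ such that every $W$ that admits $g$ and has weights $\pi$ has a feedback

$$
x_{t+1}=(W+K_t)x_t
$$

with the following properties.

1. Each $W+K_t$ is nonnegative and row-stochastic, and it uses no new link.
2. $x_T=(\pi^\top x_0)\mathbf 1$, and $K_t=0$ for $t\ge T$.
3. The whole trajectory depends only on $(g,\pi,x_0)$.
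4. Node $i$ can compute its row of $K_t$ from $(g,\pi)$ and its own row of $W$.

*Proof.* We maintain a partition of $\mathcal V$ into clusters, starting from single nodes. Write $\pi(A)=\sum_{i\in A}\pi_i$. Each cluster $A$ will satisfy two invariants.

- (I1) Every node of $A$ holds the value $\bar x_A=\sum_{i\in A}\pi_ix_0^i/\pi(A)$.
- (I2) For each $a\in A$, there is an ordering of $A$ that starts at $a$ and is determined by $g$. In every $W$ that admits $g$, each later node in this ordering hears an earlier one.

To *flood $A$ from $a$*, the later nodes act in this order, one per step. Each copies the state of an earlier node that it hears. All earlier nodes already hold the value of $a$, so the result does not depend on which one is used. A node that is not acting keeps its state.

Suppose that at least two clusters remain. Send each cluster $A$ to the cluster containing $g(A)$. This map has no fixed point, so it has a cycle $A_1,\dots,A_r$ with $r\ge2$ and $g(A_l)\in A_{l+1}$, indices taken modulo $r$. Choose the cycle by a fixed rule, and put $U_l=A_1\cup\dots\cup A_l$.

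The set $U_r$ satisfies (I2). Starting from $a\in A_l$, list $A_l$ from $a$, then $A_{l+1}$ from $g(A_l)$, and continue around the cycle.

For $l=1,\dots,r-1$, the node $v=g(A_l)$ picks a node $j\in A_l$ that it hears and updates

$$
x^v\leftarrow\frac{\pi(U_l)}{\pi(U_{l+1})}\,x^j+\frac{\pi(A_{l+1})}{\pi(U_{l+1})}\,x^v. \tag{6}
$$

Then $A_{l+1}$ is flooded from $v$. By induction on $l$, all nodes of $A_l$ hold $\bar x_{U_l}$ just before (6). So the update does not depend on the choice of $j$, and it produces $\bar x_{U_{l+1}}$. Finally, flood $U_r$ from the smallest node of $A_r$ and make $U_r$ one cluster. This restores (I1).

A merge takes fewer than $2n$ steps, and at most $n-1$ merges are needed. Each step is a row-stochastic matrix supported on existing links and the diagonal. Define $K_t$ as this matrix minus $W$.

The schedule depends only on $g$, and every value depends only on $(g,\pi,x_0)$. A node uses $W$ only to pick a node that it hears. After the last merge the state is $(\pi^\top x_0)\mathbf 1$, which $W$ leaves fixed. $\blacksquare$

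The design meets the convergence, nonnegativity and sparsity constraints of [1]. It differs from their feedback in being time-varying, and it does not keep $K_t$ small.

### B. Design Under Partial Observation

**Assumption 3.** Every block induces a strongly connected subgraph.

This holds for all digraphs under full observation. It also holds for all bidirectional networks, whatever $\mathcal O$ is.

**Theorem 4.** Fix $\mathcal O$, a gateway map $g$ and consensus weights $\pi$. For every $W$ that satisfies Assumption 3, admits $g$ and has weights $\pi$, there are rules (1) without a key that reach $(\pi^\top x_0)\mathbf 1$ in $O(n^3)$ steps. For each $x_0$, the law of the observed broadcasts depends only on $(g,\pi,x_0)$.

*Proof.* We first show how a node $a$ can pass a real number to a node $v$ of the same block $B$ without affecting the view. Encode the number injectively as $u\in\mathbb R/\mathbb Z$, for instance by the logistic function. The transfer takes $n$ steps.

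Choose a spanning tree of $B$ whose edges are pairs $(i,j)$ in which $i$ hears the unobserved node $j$. In the first step, each such $j$ broadcasts a fresh uniform $r_{ij}\in\mathbb R/\mathbb Z$ for each of its pairs. Observed nodes send zero. Each $k\in B$ computes the pad

$$
\chi_k=\sum_jr_{kj}-\sum_ir_{ik}.
$$

The pads sum to zero. If the tree is rooted at $v$, the map from the edge variables to $(\chi_k)_{k\ne v}$ is triangular, with integer entries and diagonal entries $\pm1$. So these pads are independent and uniform.

By Assumption 3, $B$ also has a spanning tree rooted at $v$ in which every parent hears its children. A node $k\ne v$ at depth $d$ in this second tree broadcasts, in step $n+1-d$,

$$
c_k=\chi_k+u\,\mathbf 1_{\{k=a\}}+\sum_{l\text{ child of }k}c_l .
$$

This map is triangular with unit diagonal, so the $c_k$ are independent and uniform for each $u$. Evaluating the same expression at $k=v$ gives $u$, because the pads cancel. In steps $2,\dots,n$, every observed node that is not sending its $c_k$ sends a fresh uniform value. The observer therefore sees one independent uniform value per observed node and step, regardless of $W$, $a$, $v$ and $u$.

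Now treat each $s\in\mathcal V$ in turn, holding all states fixed. Start with $S=\{s\}$, and maintain the invariant that every node of $S$ has broadcast $x_0^s$. While $S$ is a cut, let $v=g(S)$. The block of $v$ contains a node $a$ that lies in $S$ or hears a node of $S$, so $a$ knows $x_0^s$. Transfer this value from $a$ to $v$. In one further step, $v$ broadcasts it openly and is added to $S$.

After at most $n^2$ transfers, every observed node knows $x_0$ and sets its state to $\pi^\top x_0$. The unobserved nodes then copy this value along shortest paths from $\mathcal O$. The view consists of independent uniform values and of entries determined by $(g,\pi,x_0)$, at times determined by $g$. $\blacksquare$

### C. Characterization and Optimality

**Theorem 5.** Let $\mathcal W$ be any nonempty set of topologies satisfying Assumption 3. The following statements are equivalent.

- (a) Some exact mechanism is perfectly private on $\mathcal W$.
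- (b) Some exact mechanism gives positive overlap to every list of at most $n$ members of $\mathcal W$.
- (c) All members of $\mathcal W$ have the same consensus weights and admit a common gateway map.

Under full observation, (a) can be achieved by the linear feedback of Theorem 3. The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) hold without Assumption 3.

*Proof.* Theorems 3 and 4 give (c) $\Rightarrow$ (a), and (a) $\Rightarrow$ (b) is immediate.

Suppose that (c) fails. Then either two members have different weights, or there is a cut $S$ such that each $v\in\mathcal O\setminus S$ fails to be a gateway in some member. In both cases there are at most $n$ members for which no single pair $(\hat\pi,\hat g)$ is correct.

Apply Theorem 2 to these members. A measure below all their laws is concentrated on the views at which the decoder is correct for all of them. There is no such view, so the overlap is zero and (b) fails. $\blacksquare$

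For a finite family, the gateway condition can be tested in polynomial time. For each $s$, start from $\{s\}$ and add common gateways until $\mathcal O$ is covered. If a run gets stuck, it has found a cut with no common gateway. If no run gets stuck, take any cut $S$ and any $s\in S$. The first node outside $S$ in the run from $s$ is a common gateway of $S$.

The designs remain optimal when perfect privacy is impossible. A *gateway mechanism* draws a map $g$ admitted by $W$, from a law that may depend on $W$. It then runs Theorem 3 under full observation, or Theorem 4 otherwise.

**Theorem 6.** Let $\mathcal W$ be countable and satisfy Assumption 3. For every exact mechanism $M$, there is a gateway mechanism $M'$ whose view can be simulated from the view of $M$ without knowing $W$. This remains true if $M'$ publishes the map that it draws.

*Proof.* Let $M'$ draw $g$ from the law of $\hat g(Y)$ under $P_W$, where $\hat g$ is the decoder of Theorem 2 for $M$. This map is almost surely admitted by $W$.

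Given the view of $M$, the simulator computes $(\hat\pi,\hat g)$ and draws a fresh initial state. It then generates the observed broadcasts of the design, whose law depends only on these three objects. The result has the law of the view of $M'$, jointly with its map. $\blacksquare$

Thus $M$ is at least as informative as $M'$ in Blackwell's sense [17]. Every inference about $W$ that is possible against $M'$ is equally possible against $M$. Under full observation, nonlinear rules, injected noise and finite keys therefore give no advantage over linear feedback with a suitably chosen gateway map.

### D. Tightness of the Tradeoff

**Theorem 7.** Let $\mathcal O=\mathcal V$, and let $x_0$ be uniform on $[0,1)^n$. Let $W_1,\dots,W_m$ be distinct doubly stochastic topologies. Suppose that $W_k$ has all links, except that the nodes of a set $\mathcal D_k\subsetneq\{1,\dots,n-1\}$ do not hear node $n$. Put $\gamma=\gamma(\{n\})$. For $0<\eta<1$ and an integer $L\ge1$, consider $(\eta,0)$-accurate mechanisms with at most $L$ key values. The supremum $\operatorname{ov}^*$ of their overlaps satisfies

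$$
\min\{1,\,2^{-n-2}L\eta^\gamma\}\le\operatorname{ov}^*\le L(2n\eta)^\gamma .
$$

*Proof.* The upper bound is Theorem 1.

For the lower bound, the minimax theorem applied to (2) gives a probability vector $\lambda$ on $\{1,\dots,n-1\}$ with $\sum_{v\in\mathcal D_k}\lambda_v\le\gamma$ for every $k$. Put $\ell=\lceil\log_2(1/\eta)\rceil$ and $b=\lfloor\log_2L\rfloor$. Assign the first $\ell$ binary digits of $x_0^n$ to the nodes $v<n$, giving $v$ at most $\lambda_v\ell+1$ of them. At most $\gamma\ell+n$ digits are assigned to $\mathcal D_k$.

Under $W_k$, designate a node that hears $n$ and use a uniform $b$-bit key. The states stay fixed until the last of the following steps.

1. Every node $v<n$ sends $b$ bits. The designated node sends up to $b$ of the digits assigned to $\mathcal D_k$, padded with zeros and added to the key modulo two. The others send fresh fair bits.
2. Every node $v<n$ announces its digits, guessing the unknown ones by fair coins.
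3. If a guess was wrong, the designated node announces all $\ell$ digits. Otherwise all auxiliary messages are zero.
4. Every node sets its state to the average of the initial values, with $x_0^n$ truncated to $\ell$ digits.

The error is at most $\eta$. The bits in step 1 are uniform and independent of $x_0$ and of the guesses. So, conditional on all guesses being right, the view has a law $Q$ that does not depend on $k$. This event has probability at least

$$
\min\{1,2^{\,b-\gamma\ell-n}\}\ge\min\{1,2^{-n-2}L\eta^\gamma\}.
$$

Every $P_k$ therefore dominates this multiple of $Q$. $\blacksquare$

For these families, perfect privacy with error at most $\eta$ takes $\gamma\log_2(1/\eta)+O(n)$ key bits, and this many suffice.

## V. Consequences and Examples

*Time variation is essential.* Let node $1$ hear every node, and let each node $k\ge2$ hear exactly one node with a smaller index. There are $(n-1)!$ such graphs. Each is strongly connected, so it carries a positive circulation and hence a doubly stochastic topology. Under full observation, they all admit $g(S)=\min(\mathcal V\setminus S)$. Theorem 3 gives them identical trajectories.

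No deterministic static feedback can do this for even two of them. Identical trajectories for all $x_0$ would force $W+K=W'+K'$, a matrix supported on their common links and the diagonal. Some node has no common incoming link, so its state would never depend on the other initial values.

*Unobserved nodes help.* Consider bidirectional topologies in which the links with an unobserved endpoint connect all of $\mathcal V$. Each has a single block and admits every gateway map. All such topologies with the same $\pi$ can be hidden together. They include all trees in which no two observed nodes are adjacent.

The remaining results concern full observation.

**Corollary 1.** If $\mathcal W$ is countable and all its graphs are bidirectional trees, every exact mechanism reveals the graph with probability one.

*Proof.* By Theorem 2, it suffices to show that two different trees cannot admit the same $g$. Suppose that they do. Partition $\mathcal V$ into the components of their common edges. There are at least two parts, and each is connected in both trees.

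Repeatedly merge a part $A$ with the part containing $g(A)$, until two parts $A$ and $B$ remain. Each merge keeps the parts connected in both trees. So each tree has exactly one edge between $A$ and $B$, and its endpoints must be $g(A)$ and $g(B)$. This is a common edge joining two different components, which is a contradiction. $\blacksquare$

The next result limits differential privacy of links.

**Corollary 2.** Suppose that $d$ nodes hear node $s$ in $W$. For each such node $v$, let $W_v\in\mathcal W$ be a topology in which $v$ does not hear $s$. If an exact mechanism satisfies $P_W(E)\le e^\varepsilon P_{W_v}(E)+\delta$ for all these $v$ and all events $E$, then $\delta\ge1/d$, whatever the finite value of $\varepsilon$.

*Proof.* Apply Theorem 2 to these $d+1$ topologies. The events $\{\hat g(\{s\})=v\}$ have total probability one under $P_W$. Each has probability zero under the corresponding $P_{W_v}$. $\blacksquare$

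Finally, we compute the least leakage on random networks.

**Corollary 3.** Let $0<p<1$, and suppose that the random graph $G(n,p)$ is connected with probability $p_c\ge1/2$. Let $G$ have this law conditioned on being connected, independently of $x_0$. Give each connected graph a fixed doubly stochastic topology. The infimum $I^*$ of the mutual information $I(G;Y)$ over exact mechanisms satisfies, in nats,

$$
(n-1)\Big(\ln\frac1p-1\Big)\le I^*\le(n-1)\Big(\ln\frac1p+2\Big).
$$

*Proof.* Fix a gateway map $g$. Starting from single nodes, repeatedly merge a smallest part $A$ with the part containing $g(A)$. When $k$ parts remain, $|A|\le n/k$. To admit $g$, the graph needs an edge between $A$ and $g(A)$ at every merge, and these sets of node pairs are disjoint. Using $n!\ge n^ne^{1-n}$ and $np_c\ge1$,

$$
\Pr(G\text{ admits }g)\le\frac1{p_c}\prod_{k=2}^n\frac{pn}{k}\le\frac{(ep)^{n-1}}{np_c}\le(ep)^{n-1}.
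$$

By Theorem 2, the posterior of $G$ given $\hat g$ is supported on such an event. Its relative entropy from the prior is thus at least $-(n-1)\ln(ep)$. Since $I(G;Y)\ge I(G;\hat g)$, the lower bound follows.

For the upper bound, scan the node pairs in a fixed order. Test a pair only if it joins different components of the current forest, and add it if it is an edge. The resulting spanning tree $\mathcal T$ determines all tests and their outcomes. If $N$ tests fail, its probability is $p^{n-1}(1-p)^N/p_c$.

Without the conditioning, the tests are independent trials with at most $n-1$ successes. Hence, with the conditioning, $\mathbb E N\le(n-1)(1-p)/(p\,p_c)$. Since $-(1-p)\ln(1-p)\le p$,

$$
H(\mathcal T)\le(n-1)\ln\frac1p+\frac{n-1}{p_c}.
$$

Let $g(S)$ be the smallest node outside $S$ that is adjacent to $S$ in $\mathcal T$, and run Theorem 3. Then $Y$ is a function of $(\mathcal T,x_0)$, so $I(G;Y)\le H(\mathcal T)$. $\blacksquare$

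As $p\to0$, the unavoidable leakage is asymptotic to $n\ln(1/p)$. For comparison, the entropy of $G(n,p)$ is at least $\binom n2p\ln(1/p)$.

## VI. Conclusions

Against an informed observer, exact consensus on a countable family discloses the consensus weights and one gateway for every cut. For fully observed digraphs and for bidirectional networks under any observed set, nothing more needs to be disclosed. This gives a necessary and sufficient condition for perfect topology privacy, and it reduces optimal design to the choice of a gateway map.

Two questions remain open. For partially observed digraphs that violate Assumption 3, we have proved only that the condition is necessary. For approximate consensus, we have proved the exponent tight only for the families in Theorem 7, and several uncertain cuts may force a larger one.

## Appendix: Proof of Lemma 1

We use two standard facts about probability kernels between standard Borel spaces [18]. A kernel into a product space factors measurably into a marginal kernel and a conditional kernel. If one kernel is pointwise absolutely continuous with respect to another, it has a jointly measurable density. The second fact was used in Theorem 1.

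Let $\zeta$ collect the key and seeds of the nodes in $\mathcal D$, and let $\zeta'$ collect those of the other nodes. Then $\zeta$, $\zeta'$ and $x_0$ are independent. Write $y_{<r}=(y_0,\dots,y_{r-1})$.

Every unobserved node that a node hears lies in its block, and $\mathcal D$ is a union of blocks. Substituting (1) recursively for all unobserved broadcasts therefore gives Borel maps $\Phi_r$ with

$$
y_r=\begin{cases}\Phi_r(\zeta,y_{<r}),&v(r)\in\mathcal D,\\ \Phi_r(\zeta',y_{<r}),&v(r)\notin\mathcal D.\end{cases}
$$

In the first case $\Phi_r$ ignores $S$, because no node of $\mathcal D$ lies in $S$ or hears a node of $S$.

We show by induction that $\zeta$ and $\zeta'$ are conditionally independent given $y_{<r}$, and that the conditional law of $\zeta$ has a version that ignores $S$. This holds for $r=1$.

Suppose that $v(r)\in\mathcal D$. Given $y_{<r}$, the pair $(\zeta,y_r)$ is independent of $\zeta'$, and its law is a kernel that ignores $S$. Regard this kernel as a function of the remaining coordinates only. Factor it into the law $q_r$ of $y_r$ and the law of $\zeta$ given $y_r$. Both factors ignore $S$. Conditioning on $y_r$ preserves the independence and leaves the law of $\zeta'$ unchanged.

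If $v(r)\notin\mathcal D$, factor the law of $(\zeta',y_r)$ instead. The independence is again preserved, and the law of $\zeta$ is unchanged. This completes the induction and gives the required kernels. $\blacksquare$

## References

[1] Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743, 2026.

[2] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Topology identification of heterogeneous networks: Identifiability and reconstruction," *Automatica*, vol. 123, 109331, 2021.

[3] G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304, 2026.

[4] J. Gill and J. S. Li, "Output-equivalent linear dynamical systems and their implications for network identification," arXiv:2612.13989, 2026.

[5] V. Katewa, A. Chakrabortty, and V. Gupta, "Differential privacy for network identification," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, pp. 266–277, 2020.

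[6] Y. Li, Z. Wang, J. He, C. Chen, and X. Guan, "Preserving topology of network systems: Metric, analysis, and optimal design," *IEEE Trans. Autom. Control*, vol. 70, no. 6, pp. 3540–3555, 2025.

[7] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, pp. 221–231, 2017.

[8] T. Moran, I. Orlov, and S. Richelson, "Topology-hiding computation," in *Proc. TCC*, 2015.

[9] M. Ball, E. Boyle, R. Cohen, T. Malkin, and T. Moran, "Is information-theoretic topology-hiding computation possible?" in *Proc. TCC*, 2019.

[10] J. Brody, S. K. Jakobsen, D. Scheder, and P. Winkler, "Cryptogenography," in *Proc. ITCS*, 2014.

[11] S. K. Jakobsen, "Information theoretical cryptogenography," arXiv:1402.3125, 2014.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, pp. 702–732, 2004.

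[13] J. Tian and J. Pearl, "A general identification condition for causal effects," in *Proc. AAAI*, 2002.

[14] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, vol. 71B, pp. 233–240, 1967.

[15] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, vol. 1, pp. 65–75, 1988.

[16] R. J. Evans, "Dependency in DAG models with hidden variables," in *Proc. UAI*, 2021.

[17] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, pp. 265–272, 1953.

[18] O. Kallenberg, *Foundations of Modern Probability*, 3rd ed. Springer, 2021.
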